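# A Logarithmic Approximation for Two-Stage Robust Facility Location with Hard Capacities and Binary Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage robust facility location in which up to $k$ open facilities fail and customers are then reassigned subject to hard capacities. Exact algorithms alternate between a mixed-integer master problem and the computation of a worst-case disruption. Subramanyam's Lagrangian dual method made the second step fast in practice, but the master problem remained a bottleneck that grows with $k$. For metric transportation costs, we show that polynomially many worst-case computations yield a design within an absolute constant factor of optimal, without any mixed-integer master problem. We also approximate the worst case itself within a factor $O(\log k)$. Together, these results give an $O(\log k)$-approximation for the two-stage problem in expected polynomial time, with $k$ part of the input. Capacities, demands, penalties and opening costs are arbitrary, and no capacity is exceeded. Previously published ratios are linear in $k$ and do not cover hard capacities.

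## 1 Motivation

Two-stage robust optimization with binary uncertainty is a standard model for systems that must keep working after any $k$ components fail. Its exact algorithms alternate between two steps. A master problem proposes a design that is optimal against the failures found so far, and a subproblem finds a worst-case failure for that design.

Subramanyam [22] developed a Lagrangian dual method for the second step. On capacitated facility location with disruptions, it finds worst cases about 240 times faster than the earlier method. Yet the average total time falls only from 569 to 406 seconds. For $k=4$, twelve of the 35 instances remain unsolved after two hours, although none has more than 30 candidate sites [22, Section 5.2]. The time is spent in the master problem, which accumulates more scenarios as $k$ grows.

This finding raises two questions. If worst cases are cheap to compute, do polynomially many of them suffice to find a provably good design? Can both steps be carried out, with a guarantee, in time polynomial in $k$? We answer both questions for this model under metric costs. Three features make the task difficult.

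1. *Individual scenarios carry little information.* A master problem can evade every recorded failure by moving to other facilities.
2. *Capacities are hard.* A tiny difference between a large demand and a large supply may determine the second-stage cost. Neither quantity can be rounded.
3. *The failure budget is exact.* A design that tolerates $k-1$ failures may be arbitrarily expensive after $k$ failures.

## 2 Problem Formulation and Contributions

Let $I$ be a set of customers and $J$ a set of $m\ge2$ facilities. Customer $i$ has demand $h_i$ and a penalty $p_i$ per unit of unmet demand. Facility $j$ has opening cost $c_j$ and capacity $C_j$. If the facilities in $U\subseteq J$ are operating, the second-stage cost is

$$
Q(U)=\min_{y,u\ge0}\Big\{\sum_{i\in I}\sum_{j\in U}d(i,j)y_{ij}+\sum_{i\in I}p_iu_i:\ \sum_{j\in U}y_{ij}+u_i=h_i\ \ \forall i,\quad \sum_{i\in I}y_{ij}\le C_j\ \ \forall j\in U\Big\}.
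$$

With $c(S)=\sum_{j\in S}c_j$, the two-stage problem is

$$
\mathrm{OPT}=\min_{S\subseteq J}\ \big\{c(S)+F(S)\big\},\qquad F(S)=\max_{K\subseteq S,\ |K|\le k}Q(S\setminus K).\tag{$\mathcal P$}
$$

This is the model of [22, Section 5.2], which follows Cheng, Adulyasak and Rousseau [12]. The set $K$ is the support of the binary uncertain vector. We make two assumptions.

- **(A1)** All data are nonnegative rationals, $C_j>0$, and $1\le k\le m$.
- **(A2)** The cost $d$ is a pseudometric on the disjoint union $V$ of $I$ and $J$. Distinct points may be at distance zero.

A *$\rho$-oracle* takes $S$ and returns $K\subseteq S$ with $|K|\le k$ and $Q(S\setminus K)\ge F(S)/\rho$.

**Remark 1.** Every exact worst-case method is a $1$-oracle. This includes the method of [22] with the corrections of Lefebvre and Subramanyam [18]. For fixed $k$, enumeration is a polynomial-time $1$-oracle.

We write $B(v,r)$ for a closed ball and $t^+$ for $\max\{t,0\}$. A *potential* is a nonnegative $1$-Lipschitz function. For $k=1$, the expression $O(\log k)$ means $O(1)$.

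### 2.1 Literature review

#### 2.1.1 Exact algorithms

Problem $\mathcal P$ and its variants are usually solved by Benders decomposition or by column-and-constraint generation [3, 12, 22, 23]. Without capacities and penalties, computing $F(S)$ is the $r$-interdiction median problem [13].

A fast oracle does not make these algorithms efficient, even as approximation algorithms. Take one customer with unit demand and penalty $p>k+1$. Place $m>k$ facilities of unit cost and unit capacity at the same point, so that $\mathrm{OPT}=k+1$. While fewer than $\binom mk$ scenarios have been recorded, some set of $k$ facilities is not destroyed by any of them. The column-and-constraint generation master then has value at most $k$ and opens at most $k$ facilities. The true cost of its proposal is at least $p$, which is arbitrarily large.

#### 2.1.2 Approximation algorithms

Chechik and Peleg [11] gave a $(7.5k+1.5)$-approximation for the uncapacitated problem with fixed $k$. Byrka, Ghodsi and Srinivasan [7] improved the ratio to $k+5+4/k$. Cai, Yang and Tang [8] obtained $k+4$, and a ratio $O(k)$ for soft capacities, where capacity can be bought in unlimited amounts.

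Without failures, hard capacities admit constant ratios by local search [20] and by linear programming [2]. El Housni, Goyal and Shmoys [14] obtained $O(\log k/\log\log k)$ for a different robust model, in which capacities are soft, no facility fails, and $k$ unknown customers appear. We know of no published approximation guarantee for $\mathcal P$ with hard capacities, even for $k=1$.

#### 2.1.3 Techniques that we build on

In Section 3 we open the facilities with large fractional values, and then either round the rest or find a cut. This strategy follows [2, 9]. Treating capacities as priorities is an idea from [10]. Lemma 2 is due to Asinowski et al. [4], and the reweighting scheme follows [6, 15].

Section 4 uses radii in the style of Mettu and Plaxton [19] and several tools from metric embeddings: contraction of short distances [5], random partitions adapted to local growth [1], and grouping of scales by volume [16]. Partitions of unity built from random partitions appear in [17]. Products of weights at consecutive scales appear in oblivious routing [21]. We prove the versions that we need.

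### 2.2 Contributions

1. We reduce the two-stage problem to its worst-case subproblem. Polynomially many calls to a $\rho$-oracle give an $O(\rho)$-approximation (Theorem 2). The main step converts one bad disruption into a covering inequality that every good design satisfies (Theorem 1).
2. We construct an $O(\log k)$-oracle with expected polynomial running time (Theorem 3). It rests on an exact decomposition of dual solutions, which preserves all cancellations between demand and supply.
3. We obtain an $O(\log k)$-approximation for $\mathcal P$ (Theorem 4). The ratio does not depend on the number of sites or on the magnitude of the data.

| Method | Capacities | Ratio |
|---|---|---|
| Chechik and Peleg [11] | none | $7.5k+1.5$ |
| Byrka, Ghodsi and Srinivasan [7] | none | $k+5+4/k$ |
| Cai, Yang and Tang [8] | none / soft | $k+4$ / $O(k)$ |
| Theorem 2, exact oracle or fixed $k$ | hard | $O(1)$, independent of $k$ |
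| Theorem 4, $k$ part of the input | hard | $O(\log k)$ |

Section 3 treats the first stage, and Section 4 treats the worst case. Section 5 concludes.

## 3 Covering Formulation of the First Stage

For $\pi:V\to\mathbb R_+$ and $U\subseteq J$, define

$$
g(\pi,U)=\sum_{i\in I}h_i\min\{\pi(i),p_i\}-\sum_{j\in U}C_j\pi(j).
$$

**Lemma 1 (Dual form of the second stage).** *$Q(U)$ is the maximum of $g(\pi,U)$ over all potentials. If $\pi\ge0$ is $L$-Lipschitz with $L\ge1$, then $g(\pi,U)\le L\,Q(U)$.*

*Proof.* The dual program maximizes $\sum_ih_i\alpha_i-\sum_{j\in U}C_j\theta_j$ subject to $0\le\alpha_i\le p_i$, $\theta_j\ge0$ and $\alpha_i-\theta_j\le d(i,j)$. A potential gives the feasible solution $\alpha_i=\min\{\pi(i),p_i\}$, $\theta_j=\pi(j)$. Conversely, a feasible solution gives the potential $\pi(v)=\max_i(\alpha_i-d(i,v))^+$, which satisfies $\pi(i)\ge\alpha_i$ and $\pi(j)\le\theta_j$. The second claim follows from $g(\pi,U)\le L\,g(\pi/L,U)$. ∎

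### 3.1 Rounding at all distance scales

We represent a fractional design by tokens placed on the facilities. The rounding will match most tokens to nearby open facilities of at least the same capacity. The relevant distance depends on a disruption that is not yet known, so one rounding must work at every scale.

**Lemma 2 (Coloring [4]).** *Let finitely many tokens be linearly ordered in two ways, by position and by time. In polynomial time, one can color some of them with $m$ colors so that:*

1. *No color is repeated among $m$ or fewer tokens that are consecutive in position.*
2. *In every initial segment of the time order, any $3m$ tokens that are consecutive in position within that segment include all colors.*

*Proof.* Insert the tokens, uncolored, in time order. Insertions preserve property 1 among the tokens present. After each insertion, repeat the following step while some run of $3m$ consecutive tokens misses a color. The middle $m$ tokens of the run have no repeated color and miss one color, so one of them is uncolored. Give it the missing color. This preserves property 1. ∎

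**Lemma 3 (Rounding).** *Let $J'\subseteq J$, and give each $j\in J'$ a number $n_j\in\{1,\dots,m\}$ of tokens. A token has the location and capacity of its facility. In polynomial time, one can find $S'\subseteq J'$ with $c(S')\le\frac2m\sum_jc_jn_j$ and, for every $r=12^s$ with $s\in\mathbb Z$, a partial map $f_r$ from tokens to $S'$ such that:*

1. *If $f_r(t)$ is defined, it lies within $12r$ of $t$ and has at least the capacity of $t$.*
2. *Every facility has at most $6m$ preimages under $f_r$.*
3. *Every ball of radius $r$ contains at most $3m$ tokens on which $f_r$ is undefined.*

*Proof.* It suffices to treat a polynomial range of scales. The range starts where $12r$ is below every positive distance and ends where $r$ is at least the diameter. The two extreme maps also serve all smaller and all larger scales, respectively. Define the time order by nonincreasing capacity.

*Hubs.* Fix $r$ and scan the tokens in time order. Call a token *late* if an earlier hub lies within $5r$ of it, and *early* otherwise. An early token $z$ becomes a *hub* if $B(z,2r)$ contains at least $3m$ tokens scanned so far, including $z$.

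Distinct hubs are more than $5r$ apart. A ball of radius $r$ contains at most $3m$ early tokens. Indeed, its $3m$-th early token becomes a hub, which makes all its subsequent tokens late.

*Two position orders.* We build two sequences of successively coarser partitions of the tokens. Both start with the partition by facility and pass through the scales in increasing order. When scale $r$ is reached, all blocks have diameter at most $r$.

- In the first sequence, for each hub $z$, merge the blocks meeting $B(z,2r)$ into the *core* of $z$. No block meets two such balls.
- In the second sequence, attach each block to the earliest hub within distance $5r$ of it, if there is one. Merge the blocks attached to $z$ into the *territory* of $z$.

Cores and territories lie within $6r$ of their hubs, so the diameter bound holds at scale $12r$.

For each sequence, choose a position order in which all its blocks are intervals. Apply Lemma 2 to each order and select its cheapest color class. Let $S'$ consist of the facilities of the selected tokens. The cost bound follows by averaging over colors. By property 1 of Lemma 2, each facility has at most one selected token in each order.

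*The maps.* We define $f_r$ on the late tokens, which gives property 3. A late token $t$ belongs to the territory of a hub $z$ that precedes it. Number the tokens of this territory in time order, and let the number of $t$ lie in $(3mq,\,3m(q+1)]$ for an integer $q\ge0$.

If $q=0$, map $t$ to the facility of the earliest token in the core of $z$ that was selected in the first order. This token precedes $t$, because the core contains $3m$ tokens no later than $z$.

If $q\ge1$, map $t$ to the facility of the $q$-th earliest token in the territory that was selected in the second order. This token precedes $t$, because the first $3mq$ tokens of the territory split into $q$ runs as in Lemma 2.

Property 1 holds in both cases. Each facility receives at most $3m$ tokens in each of the two roles, which gives property 2. ∎

### 3.2 Main results

Let $\beta=2^{15}$. For a positive vector $x$ indexed by the facilities, let $E=\{j:x_j>1/\beta\}$. Apply Lemma 3 to the facilities outside $E$, with $n_j=\lceil\beta mx_j\rceil\le m$, and set $S(x)=E\cup S'$. Then

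$$
c(S(x))\le3\beta\sum_jc_jx_j+2\max_jc_j.\tag{1}
$$

Our first main result shows that a bad disruption of $S(x)$ separates $x$ from all good designs.

**Theorem 1 (Covering inequality from one disruption).** *Let $T>0$. Suppose that $K\subseteq S(x)$ satisfies $|K|\le k$ and $Q(S(x)\setminus K)>578T$. In polynomial time, one can compute $a\ge0$ such that*

$$
\sum_ja_jx_j\le\frac18,\qquad\text{and}\qquad\sum_{j\in S^*}a_j\ge1\ \text{ for every }S^*\text{ with }F(S^*)\le T.
$$

*Proof.* Let $U=S(x)\setminus K$. Take an optimal solution $(y,u)$ and an optimal potential $\pi$ for $Q(U)$. Define a measure $\mu$ on $V$ by

$$
\mu(i)=\sum_jd(i,j)y_{ij}+p_iu_i\quad(i\in I),\qquad\mu(j)=C_j\pi(j)\quad(j\in S'\setminus K),
$$

and zero elsewhere. Put $M=\mu(V)\ge Q(U)$ and $\kappa=k-|K\cap E|\ge|K\cap S'|$.

*The coefficients.* Set $a_j=0$ if $j\in E$ or $\pi(j)=0$. For every other $j$, let $r(j)$ be the power of $12$ in $(\pi(j)/288,\ \pi(j)/24]$, and let

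$$
V_j=\{v\in V:289\,d(j,v)<\pi(v)\}.
$$

Give each token $t$ of $j$ a type and a price.

| Type | Condition | Price |
|---|---|---|
| 1 | $f_{r(j)}(t)\in K$ | $1/(\kappa+1)$ |
| 2 | $f_{r(j)}(t)\in S'\setminus K$ | $2C_j\pi(j)/M$ |
| 3 | $f_{r(j)}(t)$ is undefined | $580\,\mu(V_j)/M$ |

Let $a_j$ be the smallest price of a token of $j$. Give $j$ the type of a token that attains it.

*The inequality is violated by $x$.* Suppose a token of $j$ is mapped to $j'$. Then $|\pi(j)-\pi(j')|\le12r(j)\le\pi(j)/2$. For fixed $j'$, this leaves at most two values of $r(j)$, so $j'$ receives at most $12m$ tokens. It also gives $C_j\pi(j)\le2C_{j'}\pi(j')$. Hence the prices of type 1 total at most $12m$, and those of type 2 total at most $48m$.

If $v\in V_j$, then $|\pi(v)-\pi(j)|\le d(j,v)<\pi(j)/288<r(j)$. For fixed $v$, this again leaves at most two values of $r(j)$. By Lemma 3, the point $v$ is counted by at most $6m$ tokens of type 3. Their prices therefore total at most $3480m$. We conclude that

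$$
\sum_ja_jx_j\le\frac1{\beta m}\sum_{j\notin E}a_jn_j\le\frac{3540}{\beta}<\frac18.
$$

*The inequality is valid.* Suppose that $\sum_{j\in S^*}a_j<1$. We show that $F(S^*)>T$. Let $J_1,J_2,J_3$ be the facilities of $S^*$ of each type. Then $|J_1|\le\kappa$, so

$$
U^*=S^*\setminus\big((K\cap E)\cup J_1\big)
$$

arises from $S^*$ by at most $k$ failures. Define

$$
\pi'(v)=\min\{\pi(v),\ 289\,d(v,J_3)\},\qquad\delta=\pi-\pi',\qquad V'=\bigcup_{j\in J_3}V_j,
$$

where $\pi'=\pi$ if $J_3$ is empty. The function $\pi'$ is $289$-Lipschitz and vanishes on $J_3$. The function $\delta$ is nonnegative and $290$-Lipschitz, and it vanishes outside $V'$. Feasibility of $(y,u)$ gives

$$
g(\pi,U)-g(\pi',U)\le\sum_{i,j}y_{ij}\big(\delta(i)-\delta(j)\big)+\sum_{i\in I\cap V'}p_iu_i\le290\,\mu(I\cap V').
$$

Since $g(\pi,U)=\mu(I)$, it follows that

$$
g(\pi',E\setminus K)=g(\pi',U)+\sum_{j\in S'\setminus K}C_j\pi'(j)\ge M-290\,\mu(V').
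$$

Every facility of $U^*$ lies in $E\setminus K$, lies in $J_2$, or has $\pi'(j)=0$. Therefore

$$
g(\pi',U^*)\ge M-290\sum_{j\in J_3}\mu(V_j)-\sum_{j\in J_2}C_j\pi(j)=M-\frac M2\sum_{j\in J_2\cup J_3}a_j>\frac M2>289T.
$$

Lemma 1 now gives $F(S^*)\ge Q(U^*)>T$. ∎

The disruption used against $S^*$ in this proof depends on $S^*$. This is why one inequality can stand in for exponentially many scenarios. Since the inequalities are violated by a constant factor, a reweighting rule can replace the master problem.

**Algorithm 1** (First stage for a trial value $T>0$)

1. Discard the facilities with $c_j>T$, keeping $m$ unchanged. For the others, set $\bar c_j=\max\{c_j,T/m\}$ and $\omega_j=1$.
2. While $\Phi:=\sum_j\omega_j\le m^2$:
   1. Set $x_j=T\omega_j/(\bar c_j\Phi)$. Call the oracle on $S(x)$ to obtain $K$.
   2. If $Q(S(x)\setminus K)\le578T$, return $S(x)$.
   3. Compute $a$ by Theorem 1. If $a=0$, leave the loop.
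   4. Set $\eta=\min\{\bar c_j/(Ta_j):a_j>0\}$. Multiply each $\omega_j$ by $1+\eta Ta_j/\bar c_j$.
3. Report that $\mathrm{OPT}>T$.

**Theorem 2 (Reduction to worst-case computations).** *Given a $\rho$-oracle, Algorithm 1 makes at most $2m\log_2m+1$ calls. It either reports correctly that $\mathrm{OPT}>T$, or returns $S$ with*

$$
c(S)\le(3\beta+2)T,\qquad F(S)\le578\rho T.
$$

*Consequently, $\mathcal P$ can be approximated within $O(\rho)$ using polynomially many oracle calls and polynomial additional time.*

*Proof.* We always have $\sum_j\bar c_jx_j=T$. The bounds on a returned set follow from (1) and the oracle guarantee. Each update doubles some weight and decreases none. All weights are at most $m^2$ whenever the oracle is called, which bounds the number of calls. The vectors $a$ have polynomial encoding length independently of $x$, so the weights do as well.

Suppose that $\mathrm{OPT}\le T$, and let $S^*$ be optimal. No facility of $S^*$ is discarded, and $\sum_{j\in S^*}\bar c_j\le2T$. Theorem 1 excludes $a=0$. Let $H$ be the sum of the values of $\eta$ used so far. An update multiplies $\Phi$ by $1+\eta\sum_ja_jx_j\le2^{\eta/4}$, so

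$$
\log_2\Phi\le\log_2m+H/4.
$$

Since $\log_2(1+z)\ge z$ on $[0,1]$, validity of the inequalities gives

$$
H\le\sum_{j\in S^*}\frac{\bar c_j}{T}\log_2\omega_j\le2\log_2\Phi.
$$

Together these imply $\Phi\le m^2$ after every update. Hence the algorithm returns a set.

Finally, let $\varepsilon$ be the inverse square of a common denominator of the data. By total unimodularity of the transportation problem, all objective values are multiples of $\varepsilon$. Start with $T=\varepsilon/(2(3\beta+2+578\rho))$ and double $T$ until a set is returned. If the first trial succeeds, the set has cost below $\varepsilon$, and hence zero. Otherwise the final trial has $T<2\,\mathrm{OPT}$. The number of trials is polynomial. ∎

## 4 Computation of Worst-Case Disruptions

We now fix a nonempty set $S$ and construct an $O(\log k)$-oracle. Throughout this section, $K\subseteq S$ and $|K|\le k$. We first reduce to a problem whose dual solutions have small support. We then approximate that problem by problems on laminar families, which dynamic programming can handle.

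### 4.1 Reduction to potentials with small support

A *selection instance* on a pseudometric space has a source of size $C_j$ for each $j\in S$, and sinks $w$ with capacities $b_w$ totaling $\sum_{j\in S}C_j$. Each source and sink has an *anchor* $o(\cdot)$ in the space. Each sink also has a length $\ell_w\ge0$. Shipping one unit from $j$ to $w$ costs $d(o(j),o(w))+\ell_w$.

The cost of $K$ is the minimum cost of shipping the sources in $K$ to the sinks. As in Lemma 1, it equals the maximum over potentials of

$$
\operatorname{val}(\pi,K)=\sum_{j\in K}C_j\pi(o(j))-\sum_wb_w\big(\pi(o(w))-\ell_w\big)^+.\tag{2}
$$

Here $(\pi(o(w))-\ell_w)^+$ is the dual variable of sink $w$.

Let $(y,u)$ be optimal for $Q(S)$. We define a first selection instance on $V$. At each $j\in S$, anchor:

- the source $j$;
- a sink of capacity $C_j-\sum_iy_{ij}$ and length $0$;
- for each customer $i$, a sink of capacity $y_{ij}$ and length $p_i$.

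Write $\tau(K)$ for the cost of $K$ in this instance.

**Lemma 4 (Failures as sources).** *We have $|Q(S\setminus K)-\tau(K)|\le Q(S)$.*

*Proof.* In this instance, (2) equals $\sum_{i,j}y_{ij}\min\{\pi(j),p_i\}-\sum_{j\in S\setminus K}C_j\pi(j)$. For every potential, this differs from $g(\pi,S\setminus K)$ by at most $\sum_{i,j}d(i,j)y_{ij}+\sum_ip_iu_i=Q(S)$. ∎

Next we coarsen the instance, using a parameter $\gamma>0$. Write $\delta(v,w)=d(v,o(w))+\ell_w$. For $j\in S$, define

$$
R_j=\min\Big\{r>0:\ r\sum_{w:\,\delta(j,w)\le r}b_w\ge\gamma\Big\},\qquad\Lambda(K)=\sum_{j\in K}C_jR_j.
$$

Scan $S$ in nondecreasing order of $R_j$. Put $j$ in a set $X$ unless an earlier member of $X$ lies within $4R_j$ of it. Distinct $v,v'\in X$ then satisfy

$$
d(v,v')>4\max\{R_v,R_{v'}\}.\tag{3}
$$

The second selection instance lives on $X$. Source $j$ is anchored at a point of $X$ within $4R_j$ of $j$. Sink $w$ is anchored at a point $v\in X$ that minimizes $\delta(v,w)$, and this minimum is its new length. From now on, $o$, $\ell$ and $\operatorname{val}$ refer to the second instance, while $\delta$ keeps its meaning. Write $\tau'(K)$ for the new cost, and put $\Delta=\operatorname{diam}X+\max_w\ell_w$.

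**Lemma 5 (Properties of the coarsened instance).** *For every $K$:*

1. *$\Lambda(K)\le\tau(K)+k\gamma$.*
2. *$\tau(K)\le\tau'(K)+4\Lambda(K)$ and $\tau'(K)\le15\tau(K)+12k\gamma$.*
3. *Some potential $\pi\le\Delta$ on $X$ has $\operatorname{val}(\pi,K)\ge\tau'(K)/2$ and at most $k+\tau'(K)/(4\gamma)$ nonzero values.*

*Proof.* The sinks with $\delta(j,w)<R_j$ have total capacity at most $\gamma/R_j$. In the first instance, source $j$ therefore pays at least $C_jR_j-\gamma$. This proves statement 1.

For $v\in X$, the new unit cost from $v$ to $w$ lies between $\delta(v,w)$ and $3\delta(v,w)$. Moving the sources to their new anchors changes the cost of any shipment by at most $4\Lambda(K)$. Thus $\tau(K)\le\tau'(K)+4\Lambda(K)$ and $\tau'(K)\le3\tau(K)+12\Lambda(K)$. Statement 2 follows from statement 1.

For statement 3, take an optimal potential $\pi$. If $\min\pi>\max_w\ell_w$, subtracting the difference from $\pi$ does not decrease (2). We may therefore assume $\pi\le\Delta$.

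Call $v\in X$ *idle* if it anchors no source of $K$. Suppose that $v$ is idle and $\pi(v)>R_v$. By (3), all sinks with $\delta(v,w)\le R_v$ are anchored at $v$. Their dual variables are positive, so an optimal shipment fills them. It thus sends at least $\gamma/R_v$ units to them, at a cost of at least $4R_v$ per unit. Hence there are at most $\tau'(K)/(4\gamma)$ such points.

Set $\pi$ to zero at all other idle points. This does not decrease (2), and by (3) the result is $2$-Lipschitz. Halve it to obtain a potential. Since (2) is concave and vanishes at zero, at least half the value remains. ∎

### 4.2 Laminar lower bounds

We will write every potential with small support as an exact nonnegative combination of fixed functions. These functions come from partitions of unity whose slopes depend only on local growth. Write $\operatorname{vol}(x,r)=\lceil\log_2|B(x,r)|\rceil$.

**Lemma 6 (Partition of unity).** *Let $X$ be a finite pseudometric space, $r>0$ and $N=\lceil8\ln(2|X|)\rceil$. In expected polynomial time, one can construct functions $\varphi_{q,u}:X\to[0,8/N]$, indexed by trials $q\in\{1,\dots,N\}$ and centers $u\in X$, such that:*

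1. *The functions sum to $1$ at every point.*
2. *The support of $\varphi_{q,u}$ lies in $B(u,2r)$. Functions from the same trial have disjoint supports.*
3. *For every $z$ in its support, $\varphi_{q,u}$ is $240\,\Gamma(z)/(Nr)$-Lipschitz, where $\Gamma(z)=3+\operatorname{vol}(z,15r)-\operatorname{vol}(z,r/2)$.*

*Proof.* Scan the points in nonincreasing order of $|B(x,r/2)|$. Make a point a center if it is more than $r$ from all earlier centers. Each $x$ then has a center $u(x)$ within distance $r$ such that $|B(u(x),r/2)|\ge|B(x,r/2)|$.

*One trial.* For each center $u$, let $L_u=6\big(3+\operatorname{vol}(u,7r)-\operatorname{vol}(u,r/2)\big)$. Draw independent integers $Z_u\ge0$ with $\Pr[Z_u\ge t]=(7/8)^t$ for $t=0,1,\dots$. Define

$$
M_u(x)=\min\{Z_u,L_u\}-L_u\Big(\frac{d(u,x)}r-1\Big),\qquad
\chi_u(x)=\Big(\min\Big\{1,\ M_u(x),\ \min_{v<u}\big(-M_v(x)\big)\Big\}\Big)^+,
$$

where $v<u$ means that $v$ is an earlier center. Centers farther than $3r$ from $x$ have $M_u(x)<-1$ and play no role at $x$.

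If $\chi_u(x)>0$, then $d(u,x)<2r$, and $u$ is the first center with $M_u(x)\ge0$. The supports are therefore disjoint. Since $M_{u(x)}(x)\ge0$, we also have

$$
\chi_u(x)>0\implies\operatorname{vol}(u,r/2)\ge\operatorname{vol}(x,r/2).\tag{4}
$$

We claim that $\sum_u\chi_u(x)=1$ with probability at least $1/2$. Consider the centers within $3r$ of $x$. Their balls of radius $r/2$ are disjoint subsets of $B(x,7r/2)$, and this ball lies in $B(u,7r)$ for each of them. Because $(7/8)^6<1/2$,

$$
\sum_u\Pr[Z_u>L_u]\le\sum_u\frac{|B(u,r/2)|}{4|B(u,7r)|}\le\frac14.
$$

Now replace $\min\{Z_u,L_u\}$ by $Z_u$ for these centers, and consider the first of them with $M_u(x)>-1$. It exists because of $u(x)$. By memorylessness, it has $M_u(x)\ge1$ with probability at least $(7/8)^2$. If this happens and no $Z_u$ was truncated, then $\chi_u(x)=1$. The claim follows from $49/64-1/4>1/2$.

*Normalization.* Perform $N$ independent trials, giving functions $\chi_{q,u}$. By Hoeffding's inequality and a union bound, $\sum_{q,u}\chi_{q,u}\ge N/4$ holds at every point with probability at least $1/2$. Repeat until it does. Put

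$$
P_u=\frac4N\sum_q\sum_{v\le u}\chi_{q,v},\qquad P_u^-=\frac4N\sum_q\sum_{v<u}\chi_{q,v},
$$

$$
\Theta_u=2\int_0^1\big(1-(1-t)P_u^--tP_u\big)^+dt,\qquad\varphi_{q,u}=\frac4N\chi_{q,u}\Theta_u.
$$

We have $0\le\Theta_u\le2$. With $G(t)=1-((1-t)^+)^2$, we have $\sum_q\varphi_{q,u}=G(P_u)-G(P_u^-)$. The sum over $u$ telescopes to $1$. This proves statements 1 and 2.

*Slopes.* Fix $z$ in the support of $\varphi_{q,u}$, and write $\Gamma=\Gamma(z)$. Only centers within $6r$ of $u$ play a role on $B(u,3r)$. For such a center $v\le u$, we have $B(v,7r)\subseteq B(z,15r)$. The scanning order and (4) then give $L_v\le6\Gamma$. Thus every $\chi_{q',v}$ with $v\le u$ is $6\Gamma/r$-Lipschitz on $B(u,3r)$.

Within one trial, a sum of these functions equals their maximum. Hence $P_u$ and $P_u^-$ are $24\Gamma/r$-Lipschitz on this ball, and $\Theta_u$ is $48\Gamma/r$-Lipschitz. The product rule gives statement 3 on $B(u,3r)$. The bound extends to all of $X$, because $\varphi_{q,u}$ is at most $8/N$ and vanishes outside $B(u,2r)$. ∎

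A family of sets is *laminar* if any two of its members are nested or disjoint. For a laminar family $\mathcal F$ of sets of sources and sinks, with weights $\lambda_A\ge0$, define

$$
D_{\mathcal F}(K)=\sum_{A\in\mathcal F}\lambda_A\Big(\sum_{j\in K\cap A}C_j-\sum_{w\in A}b_w\Big)^+.
$$

**Lemma 7 (Laminar lower bounds).** *Let $\sigma\ge2$ be an integer, $L=\lceil\log_2\sigma\rceil+3$ and $W=2016000L$. In expected polynomial time, one can construct a list of weighted laminar families such that, for every $K$:*

1. *$D_{\mathcal F}(K)\le2\tau'(K)$ for every $\mathcal F$ in the list.*
2. *$\operatorname{val}(\pi,K)\le W\max_{\mathcal F}D_{\mathcal F}(K)$ for every potential $\pi\le\Delta$ on $X$ with at most $\sigma$ nonzero values.*

*Proof.* Use scales $r_s=2^sr_0$ for $s=0,\dots,\bar s$, where $\bar s\ge1$ and $r_{\bar s}\ge\Delta$. Choose $32r_0$ smaller than every positive distance in $X$ and every positive $\ell_w$. Polynomially many scales suffice.

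In the complete graph on $X$, set to zero all edge lengths that are at most $r_s/(2\sigma)$. Let $d_s$ be the resulting shortest-path pseudometric. Then $d_{s+1}\le d_s\le d$ and $d_0=d_1=d$. Apply Lemma 6 to $(X,d_s)$ with radius $r_s$. Subscripts on $B$ and $\operatorname{vol}$ indicate which pseudometric is used.

*Step 1: Pieces.* A *piece* $e$ of scale $s<\bar s$ is a pair $(\varphi,\varphi')$ of functions from scales $s$ and $s+1$ with nonzero product. Choose $z_e$ in the support of the product so as to maximize $\operatorname{vol}_s(z_e,r_s/2)$. Put

$$
\mathrm{lo}_e=\operatorname{vol}_s(z_e,r_s/2),\qquad\mathrm{hi}_e=\operatorname{vol}_{s+1}(z_e,30r_s),\qquad\Gamma_e=3+\mathrm{hi}_e-\mathrm{lo}_e,
$$

$$
\psi_e=\frac{N^2r_s}{2880\,\Gamma_e}\,\varphi\varphi'.
$$

At both scales, the quantity $\Gamma(z_e)$ of Lemma 6 is at most $\Gamma_e$. By the product rule, $\psi_e$ is $1$-Lipschitz for $d_s$. Moreover, $0\le\psi_e\le r_s/4$, and the support of $\psi_e$ has $d_s$-diameter at most $4r_s$. Discard the piece if $|B_{s+1}(z_e,30r_s)|>\sigma$.

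Extend $\psi_e$ to a function $\hat\psi_e$ on sources and sinks. Set $\hat\psi_e(j)=\psi_e(o(j))$. Set $\hat\psi_e(w)=\psi_e(o(w))$ if $\ell_w\le r_s$, and $\hat\psi_e(w)=0$ otherwise.

*Step 2: Groups.* For each of the $N^2$ pairs of trial indices, form groups of the retained pieces with those indices, in two ways.

- **Type I.** For each residue modulo $7$ and each $t\in\{0,\dots,L-1\}$, take the pieces whose scale has that residue and which satisfy $\mathrm{lo}_e\le t<\mathrm{hi}_e$.
- **Type II.** For each residue modulo $L$, take the pieces whose scale has that residue. List this group three times.

There are $10LN^2$ groups, and each retained piece $e$ belongs to exactly $\Gamma_e$ of them. Within a group, pieces of the same scale have disjoint supports.

In a group of type I, all supports are disjoint. Indeed, suppose that pieces $e,e'$ of scales $s$ and $s'\ge s+7$ share a point $x$. Then

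$$
B_{s+1}(z_e,30r_s)\subseteq B_{s'}(x,34r_s)\subseteq B_{s'}(x,r_{s'}/2).
$$

The choice of $z_{e'}$ gives $\mathrm{lo}_{e'}\ge\mathrm{hi}_e$, so the two pieces have no value of $t$ in common.

In a group of type II, consider scales $s$ and $s'\ge s+L$. Any two points in the support of a piece of scale $s$ are joined by a path whose edges have $d$-length at most $4r_s\le r_{s'}/(2\sigma)$. Their $d_{s'}$-distance is zero. Hence every piece of scale $s'$ is constant on that support. The same holds for the extended functions.

In either case, the level sets $\{\hat\psi_e>t\}$, for $t\ge0$ and $e$ in the group, form a laminar family. Weight each set by the total length of the intervals of $t$ that produce it. These families form our list.

*Step 3: Proof of statement 1.* In any shipment, the amount sent from sources in a set $A$ to sinks outside $A$ is at least $\big(\sum_{j\in K\cap A}C_j-\sum_{w\in A}b_w\big)^+$. It therefore suffices to prove that every group satisfies

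$$
\sum_e\big(\hat\psi_e(j)-\hat\psi_e(w)\big)^+\le2(\zeta+\ell_w),\qquad\text{where }\zeta=d(o(j),o(w)).
$$

Replacing $\hat\psi_e(w)$ by $\psi_e(o(w))$ changes the sum by at most $\sum_{s:\,r_s<\ell_w}r_s/4\le\ell_w/2$. After this replacement, a group of type I has at most one positive term, and that term is at most $\zeta$.

A group of type II has at most one positive term per scale. Scales with $r_s\ge2\sigma\zeta$ contribute nothing, since the two anchors are at $d_s$-distance zero. At most one scale of the group has $\zeta\le r_s<2\sigma\zeta$, and it contributes at most $\zeta$. The smaller scales contribute at most $\zeta/2$ in total.

*Step 4: Proof of statement 2.* A simple path has at most $2\sigma$ edges that touch the support of $\pi$. Along an edge whose length was set to zero, $\pi$ changes by at most $r_s/(2\sigma)$. Therefore

$$
|\pi(x)-\pi(x')|\le d_s(x,x')+r_s.\tag{5}
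$$

For a function $\varphi$ of scale $s$ with center $u$, let $\bar\pi_\varphi=(\pi(u)-35r_s)^+$ if $s\ge1$, and $\bar\pi_\varphi=\pi(u)$ if $s=0$. Let $\pi_s=\sum_\varphi\bar\pi_\varphi\varphi$, where the sum runs over scale $s$. Supports at scales $0$ and $1$ contain at most one point, so $\pi_0=\pi$. By (5),

$$
\pi_s\le(\pi-32r_s)^+\qquad(s\ge1).\tag{6}
$$

In particular, $\pi_{\bar s}=0$. Since the functions of each scale sum to $1$,

$$
\pi_s-\pi_{s+1}=\sum_{(\varphi,\varphi')}\big(\bar\pi_\varphi-\bar\pi_{\varphi'}\big)\varphi\varphi',
$$

where the sum runs over all pieces of scale $s$.

Every coefficient in this sum lies in $[0,70r_s]$. For $s=0$, this holds because the two centers coincide. For $s\ge1$, inequality (5) shows that the values of $\pi$ at the two centers differ by at most $9r_s$, while the subtracted terms differ by $35r_s$.

Discarded pieces have coefficient zero. No piece of scale $0$ is discarded. If $s\ge1$ and the coefficient is positive, then $\bar\pi_\varphi>0$, so $\pi(z_e)>32r_s$. By (5) at scale $s+1$, the potential is then positive throughout $B_{s+1}(z_e,30r_s)$. This ball has at most $\sigma$ points, so the piece is retained.

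We have obtained an exact decomposition over the retained pieces:

$$
\pi=\sum_e\alpha_e\psi_e,\qquad0\le\alpha_e\le\frac{201600\,\Gamma_e}{N^2}.
$$

For a sink $w$, let $s$ be the first scale with $r_s\ge\ell_w$. Telescoping gives

$$
\sum_e\alpha_e\hat\psi_e(w)=\pi_s(o(w))\le\big(\pi(o(w))-\ell_w\big)^+.
$$

The inequality follows from (6) if $s\ge1$, and from $\ell_w=0$ if $s=0$. Hence

$$
\operatorname{val}(\pi,K)\le\sum_e\frac{201600\,\Gamma_e}{N^2}\Big(\sum_{j\in K}C_j\hat\psi_e(j)-\sum_wb_w\hat\psi_e(w)\Big)^+.
$$

Write each $\hat\psi_e$ as the integral of the indicators of its level sets. This shows that the positive parts, summed over one group, are at most $D_{\mathcal F}(K)$ for the family of that group. Each piece lies in $\Gamma_e$ of the $10LN^2$ groups, so statement 2 follows. ∎

**Lemma 8 (Optimization over a laminar family).** *In polynomial time, one can find $K_{\mathcal F}$ with $D_{\mathcal F}(K_{\mathcal F})\ge\frac12\max_KD_{\mathcal F}(K)$.*

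*Proof.* Let $z$ be the largest value that a single term of $D_{\mathcal F}$ can take. It is found by choosing the $k$ largest sources in each set. If $z=0$, there is nothing to prove. Otherwise, round every term down to a multiple of the unit $z/(2|\mathcal F|)$. This loses at most $z/2$, which is at most half the optimum. The rounded objective is at most $2|\mathcal F|^2$ units.

We maximize the rounded objective from the smallest sets upward, after adding the ground set with weight zero if necessary. For each set $A$, budget $\kappa\le k$ and target $t$, consider the choices of at most $\kappa$ sources in $A$ that earn at least $t$ units from the sets contained in $A$. Store one of largest total size.

This information suffices, because the terms of larger sets depend on the choice only through its total size, and are nondecreasing in it. To compute the table of $A$, combine the tables of its children and its remaining sources one at a time, and then add the term of $A$. All tables have polynomial size. ∎

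### 4.3 The oracle and its integration in Algorithm 1

Choose an integer $\sigma=O(k^2)$ with $\sigma\ge k+1600Wk$, where $W$ is given by Lemma 7. This is possible because $W=O(\log\sigma)$, and it gives $W=O(\log k)$.

Let $\tau^*=\max_K\tau(K)$. If $\tau^*>0$, it lies between the number $\varepsilon$ from the proof of Theorem 2 and $(\sum_jC_j)\max_ip_i$. We can therefore list polynomially many powers of two, one of which satisfies

$$
\frac{\tau^*}{400Wk}<\gamma\le\frac{\tau^*}{200Wk}.\tag{7}
$$

**Algorithm 2** (Approximate worst-case disruption of $S$)

1. Solve $Q(S)$ and form the first selection instance. Record the empty set as a candidate.
2. For each listed value of $\gamma$:
   1. Form the coarsened instance. Record a set $K_0$ that maximizes the linear function $\Lambda$.
   2. Construct the families of Lemma 7. For each, record the set $K_{\mathcal F}$ of Lemma 8.
3. Return the candidate $\hat K$ with the largest value of $\tau$.

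**Theorem 3 (Approximation of the worst case).** *Algorithm 2 runs in expected polynomial time, and its output always satisfies $F(S)\le O(\log k)\cdot Q(S\setminus\hat K)$.*

*Proof.* The running time follows from Lemmas 7 and 8. Note that $Q(S)\le Q(S\setminus K)$ for every $K$. If $\tau^*=0$, Lemma 4 then shows that every $K$ is a worst case.

Otherwise, let $K^*$ attain $\tau^*$, and take $\gamma$ as in (7). Lemma 5 gives $\tau'(K^*)\le16\tau^*$. The potential that it provides for $K^*$ thus has at most $k+1600Wk\le\sigma$ nonzero values. By Lemmas 5, 7 and 8, some family $\mathcal F$ satisfies

$$
\tau'(K^*)\le2WD_{\mathcal F}(K^*)\le4WD_{\mathcal F}(K_{\mathcal F})\le8W\tau'(K_{\mathcal F})\le120W\tau(\hat K)+96Wk\gamma.
$$

We also have $\Lambda(K^*)\le\Lambda(K_0)\le\tau(\hat K)+k\gamma$. Therefore

$$
\tau^*\le\tau'(K^*)+4\Lambda(K^*)\le124W\tau(\hat K)+100Wk\gamma\le124W\tau(\hat K)+\frac{\tau^*}2,
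$$

and so $\tau^*\le248W\tau(\hat K)$. Lemma 4 gives $\tau(\hat K)\le2Q(S\setminus\hat K)$ and $F(S)\le\tau^*+Q(S)$. Combining these bounds yields

$$
F(S)\le(496W+1)\,Q(S\setminus\hat K).\qquad∎
$$

**Theorem 4 (Approximation of the two-stage problem).** *Under (A1) and (A2), there is a randomized algorithm whose expected running time is polynomial in the input size, with $k$ part of the input, and which always returns $S\subseteq J$ with*

$$
c(S)+\max_{|K|\le k}Q(S\setminus K)\le O(\log k)\cdot\mathrm{OPT}.
$$

*Proof.* Apply Theorem 2 with the oracle of Theorem 3. ∎

## 5 Conclusions

For metric facility location with hard capacities, a fast worst-case method is enough to find a design within a constant factor of optimal, whatever the number of failures. Each bad disruption gives a covering inequality, and $O(m\log m)$ of them per trial value replace the scenario-based master problem. Approximating the worst case as well gives an $O(\log k)$-approximation in expected polynomial time.

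These results are theoretical. The constants are very large, we report no experiments, and we have not proved a matching lower bound. The inequalities of Theorem 1 are valid for every design with $F(S)\le T$, so they can also be added to an exact algorithm, with $T$ equal to the incumbent value. Sharpening their coefficients and testing them together with the Lagrangian method of [22] is a natural next step. Another is to find similar inequalities for network design with edge failures.
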